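# Interpolation of Functions with Compressible Gradients over a Cube of High Dimension

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X=[0,1]^m$, where $m\ge 2$, and let $\mu$ be Lebesgue measure over $X$. We write $|x|=\max_i|x_i|$ and $\|f\|=\max_X|f|$. For $0<p\le 1$ let $\mathbf F_p$ be the class of continuously differentiable functions $f:X\to[-1,1]$ such that

$$\sum_{i=1}^m|\partial_i f(x)|^p\le 1\qquad\text{for all }x\in X. \tag{1}$$

A function $f\in\mathbf F_p$ is to be recovered, in the uniform norm, from its values on a finite set $N\subseteq X$.

ALGORITHM. *Estimate $f$ by any $g\in\mathbf F_p$ which agrees with $f$ on $N$.*

For $p=1$, condition (1) is the Lipschitz condition $|f(x)-f(y)|\le|x-y|$, and $N$ must be exponentially large in $m$. Ehrenfeucht and Mycielski [5] started from this obstacle and looked for hypotheses which remove it. Over $\{0,1\}^m$ they found one, called $k$-continuity: every value $f(x)$ is forced by $k$ coordinates of $x$, which may vary with $x$. They proved that such a function is recovered from $O_k(\log m)$ random points. They also proved that, if it is two-valued, the number of its variables is bounded in terms of $k$. The solid cube, which was their original example, was left aside.

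We will show that both conclusions hold over the solid cube as soon as $p<1$. Condition (1) then says that at each point the gradient is close to a vector with few nonzero entries. These entries may change from point to point. No ordering of the variables is assumed, and no bound on second derivatives or on the modulus of continuity of the gradient.

Put $\alpha=p/(1-p)$, and let $c$ and $C$ denote positive constants depending only on $p$. Our main results are the following.

(A) Every $f\in\mathbf F_p$ is **uniformly** within $\epsilon$ of a function of at most $\exp(C\epsilon^{-\alpha})$ variables, whatever $m$ may be. This is best possible apart from the value of $C$ (Theorem 11).

(B) For small $\epsilon$ and large $m$, the number of points needed for uniform accuracy $\epsilon$ lies between

$$\exp(c\,\epsilon^{-\alpha})\log m\qquad\text{and}\qquad \exp\bigl(C\epsilon^{-\alpha}\log(1/\epsilon)\bigr)\log m .$$

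A random set attains the upper bound for all $f\in\mathbf F_p$ at once (Theorem 4 and Corollary 10).

Thus the dependence on $m$ is exponential for $p=1$ and logarithmic for every $p<1$. We have not been able to decide whether the factor $\log(1/\epsilon)$ in (B) is needed. We count only function values, and make no claim about the time needed to find $g$.

Section 2 contains the main tool, a dimension-free lower bound for the measure of the set on which a function is close to any one of its values. Sections 3 and 4 prove (B) and (A). Section 5 treats the limiting case in which the gradient has at most $k$ nonzero entries at each point. There the rate is polynomial, and is the same as for functions of $k$ fixed variables. (Earlier work is discussed in Remarks 2, 3, 4 and 6.)

## 2. GENERAL THEOREMS

From now on $0<p<1$, unless $p=1$ is expressly allowed. Since $|s+t|^p\le|s|^p+|t|^p$, the difference $h$ of two functions satisfying (1) satisfies

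$$\sum_i|\partial_i h(x)|^p\le 2\qquad\text{for all }x\in X. \tag{2}$$

In this section $h$ is any continuously differentiable function satisfying (2). We put $L=2^{1/p}$ and use only the following consequence of (2).

(3) At every point, among any $j$ of the partial derivatives of $h$ there is one of absolute value at most $Lj^{-1/p}$.

For a positive integer $Q$ let $\omega(Q)$ be the maximum of $|\partial_ih(x)-\partial_ih(y)|$ over all $i$ and all $x,y$ with $|x-y|\le 1/Q$. Then $\omega(Q)\to0$ as $Q\to\infty$.

LEMMA 1. *Let $y,z\in X$ and let $k$ be a positive integer. There is a point $x$ such that each $x_i$ lies between $z_i$ and $y_i$, $x$ differs from $y$ in at most $k$ coordinates, and*

$$|h(x)-h(z)|\le \frac{L}{1-p}\,k^{-1/\alpha}.$$

*Proof.* For each $i$ divide the way from $z_i$ to $y_i$ into $Q$ equal steps, possibly of length zero. Start at $z$, and call a coordinate unfinished if it has not made all its steps. As long as the number $j$ of unfinished coordinates exceeds $k$, advance by one step an unfinished coordinate whose partial derivative at the current point is least in absolute value. By (3) this changes $h$ by at most $(Lj^{-1/p}+\omega(Q))/Q$. Let $x$ be the point at which we stop.

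If $R$ steps remain in all before a given step, then $j\ge\max(k+1,\lceil R/Q\rceil)$. Each of the values $1,\dots,m$ of $\lceil R/Q\rceil$ occurs at most $Q$ times. Hence

$$|h(x)-h(z)|\le L\Bigl(k(k+1)^{-1/p}+\sum_{l>k}l^{-1/p}\Bigr)+m\,\omega(Q).$$

The expression in parentheses is strictly less than

$$k^{1-1/p}+\int_k^\infty t^{-1/p}\,dt=\frac{k^{-1/\alpha}}{1-p}.$$

It remains to take $Q$ large enough. Q.E.D.

For $0<\epsilon\le1$ let $k(\epsilon)$ be the least $k$ for which the bound in Lemma 1 is at most $\epsilon/4$. Thus $k(\epsilon)\le C\epsilon^{-\alpha}$.

The next theorem comes from making the same journey towards a random destination.

THEOREM 2. *For every $z\in X$ and $\lambda>0$,*

$$\int_X e^{-\lambda|h(y)-h(z)|}\,d\mu(y)\ \ge\ \prod_{j=1}^m\bigl(1+\lambda Lj^{-1/p}\bigr)^{-1}.$$

*Proof.* The hyperplanes $x_i=z_i$ cut $X$ into boxes having $z$ as a vertex, and it suffices to bound the mean of the integrand over each box. Parametrizing a box by the unit cube multiplies each partial derivative by a number of absolute value at most 1. So we may assume that $z=0$.

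Let $G=\{0,1/Q,\dots,(Q-1)/Q\}$, and put

$$b_j=Lj^{-1/p}+\omega(Q),\qquad P_j=\prod_{l=1}^j(1+\lambda b_l)^{-1},\qquad P_0=1.$$

For $x\in G^m$ and $U\subseteq\{1,\dots,m\}$ let $B(x,U)$ be the set of $y\in G^m$ with $y_i\ge x_i$ for $i\in U$ and $y_i=x_i$ for $i\notin U$. We claim the following.

(4) If $\operatorname{card}(U)=j$, then the mean of $e^{-\lambda|h(y)-h(x)|}$ over $y\in B(x,U)$ is at least $P_j$.

We use induction on $\operatorname{card}(U)+\operatorname{card}(B(x,U))$. The case $j=0$ is trivial. If $j\ge1$, choose by (3) an $i\in U$ with $|\partial_ih(x)|\le Lj^{-1/p}$. Let $r$ be the number of elements of $G$ which are at least $x_i$, so that $1\le r\le Q$.

If $r=1$, then $B(x,U)=B(x,U-\{i\})$, and the mean is at least $P_{j-1}\ge P_j$.

If $r>1$, let $x'$ be obtained from $x$ by adding $1/Q$ to $x_i$. Then $|h(x')-h(x)|\le b_j/Q$. The set $B(x,U)$ is the disjoint union of $B(x,U-\{i\})$ and $B(x',U)$, in the proportions $1/r$ and $1-1/r$. By the inductive assumption the mean is at least

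$$\frac1r P_{j-1}+\Bigl(1-\frac1r\Bigr)e^{-\lambda b_j/Q}P_j\ \ge\ P_j\Bigl(\frac{1+\lambda b_j}{r}+1-\frac1r-\frac{\lambda b_j}{Q}\Bigr)\ \ge\ P_j .$$

This proves (4). Now take $x=0$ and $U=\{1,\dots,m\}$, and let $Q\to\infty$. Q.E.D.

COROLLARY 3. *There is a constant $C_0$, depending only on $p$, such that for every $z\in X$ and $0<\epsilon\le1$,*

$$\mu\{y:|h(y)-h(z)|\le\epsilon\}\ \ge\ \beta(\epsilon),\qquad\text{where}\quad \beta(\epsilon)=\exp(-C_0\epsilon^{-\alpha}).$$

*Proof.* Put $\gamma=\int_0^\infty\log(1+t^{-1/p})\,dt$. This is finite because $p<1$, and $\gamma\ge\int_0^1\log(1/t)\,dt=1$. Comparing a sum with an integral, we see that the product in Theorem 2 is at least $e^{-T}$, where $T=\gamma(\lambda L)^p$.

Choose $\lambda>0$ so that $\lambda\epsilon=2T$. Then

$$T=\gamma^{1/(1-p)}(2L/\epsilon)^\alpha\ge1.$$

Outside the set in question the integrand is less than $e^{-2T}$. Hence the measure of that set is at least $e^{-T}-e^{-2T}\ge e^{-2T}$. Q.E.D.

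In particular, $\exp(C\epsilon^{-\alpha})$ random trials find the maximum of any given $f\in\mathbf F_p$ to within $\epsilon$ with probability at least $1/2$, in every dimension.

*Remark 1.* The continuity of the derivatives is essential, although $\omega$ does not appear in the estimates. The function $\max(0,\frac14-|x-z|)$ has at most one nonzero partial derivative almost everywhere, and it satisfies (1) almost everywhere for every $p$. Yet its support has measure at most $2^{-m}$. So Corollary 3 cannot be deduced from integral bounds on the gradient.

*Remark 2.* These statements have Boolean ancestors. Say that a Boolean function has sensitivity $s$ if at every point at most $s$ changes of a single bit alter its value. Such a function depends on boundedly many variables [6, 16]. Simon's proof [16] shows that a variable which matters anywhere matters on a large set, and we borrow this plan in Section 4. Lemma 1 is an analog of the theorem of [9] that such a function is determined by its values on a Hamming ball of radius $2s$. Counting patterns of sensitive coordinates near a random point, as we do in Lemma 7, is in the spirit of [10].

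## 3. INTERPOLATION OVER $[0,1]^m$

THEOREM 4. *Let $0<\epsilon\le\frac12$ and $0<\rho<1$. Let $N$ consist of $n$ independent random points of $X$, where*

$$n\ge\exp\bigl(C\epsilon^{-\alpha}\log(1/\epsilon)\bigr)\log(m/\rho).$$

*Then, with probability at least $1-\rho$,*

$$\|f-g\|\le\max_{x\in N}|f(x)-g(x)|+\epsilon\qquad\text{for all }f,g\in\mathbf F_p. \tag{5}$$

By (5) the algorithm has error at most $\epsilon$, and it tolerates errors in the data. Theorem 4 will follow from Corollary 3 and an estimate of the entropy of $\mathbf F_p$.

THEOREM 5. *Let $0<\epsilon\le\frac12$. If $\mathbf G\subseteq\mathbf F_p$ and $\|f-g\|>\epsilon$ for all distinct $f,g\in\mathbf G$, then*

$$\log\operatorname{card}(\mathbf G)\le\exp\bigl(C\epsilon^{-\alpha}\log(1/\epsilon)\bigr)\log m.$$

By Lemma 1, two distant functions can be distinguished by changing $k$ coordinates of any base point $y$. There are about $m^k$ sets of $k$ coordinates, which is too many to try. We shall attach to each function a short list of sets, in such a way that the required set is the union of a set from the first function's list and a set from the second's.

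We begin with some notation. Lipschitz constants refer to the norm $|x|$. A $K$-Lipschitz function $g$ is differentiable almost everywhere and satisfies $\sum_i|\partial_ig|\le K$ there. Every $f\in\mathbf F_p$ is 1-Lipschitz.

Let $D_ig(x)$ be the diameter of the set of values of $g$ on the segment of $X$ through $x$ parallel to the $i$th axis. If $g$ is $K$-Lipschitz, then $D_ig$ is $2K$-Lipschitz. For a closed set $U\subseteq X$ let $U^\delta$ be the set of points of $X$ at distance at most $\delta$ from $U$.

LEMMA 6. *If $g$ is 2-Lipschitz, $U$ is closed and $\delta>0$, then*

$$\sum_{i=1}^m\mu\{x\in U:D_ig(x)\ge\delta\}\le\frac3\delta\,\mu(U^\delta).$$

*Proof.* We may assume $U\neq\varnothing$. Put $\psi(x)=\max(0,1-\operatorname{dist}(x,U)/\delta)$. Let $\ell$ be a segment parallel to the $i$th axis which contains a point $x\in U$ with $D_ig(x)\ge\delta$. Since $\psi(x)=1$,

$$1\le\int_\ell|\partial_i\psi|+\min_\ell\psi\le\int_\ell\Bigl(|\partial_i\psi|+\frac1\delta\,\psi\,|\partial_ig|\Bigr).$$

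Integrate over all such segments and sum over $i$. We find that the sum in the lemma is at most

$$\int_X\sum_i\Bigl(|\partial_i\psi|+\frac1\delta\,\psi\,|\partial_ig|\Bigr)d\mu .$$

The integrand vanishes outside $U^\delta$ and is at most $3/\delta$ almost everywhere. Q.E.D.

Given $\epsilon$, we put

$$k=k(\epsilon),\qquad \delta=\frac{\epsilon}{32k(k+1)^2},\qquad \eta=4(k+1)\delta,\qquad M=(k+1)^2\Bigl(\frac{3}{\delta^2}\Bigr)^k .$$

Let $f\in\mathbf F_p$. For a nonempty set $A$ of coordinates put $f_A=\min_{i\in A}D_if$, and let $f_\varnothing=1$. Each $f_A$ is 2-Lipschitz. For disjoint sets $A,B$ of coordinates put

$$U(A,B,t)=\{x: D_if(x)\ge t\text{ for all }i\in A,\ \ D_jf_A(x)\ge t\text{ for all }j\in B\}.$$

For $y\in X$ we define the *list* $\mathbf A(f,y)$ as follows. A set $A$ belongs to it if there is a set $B$, disjoint from $A$, such that $\operatorname{card}(A\cup B)\le k$ and some point of $U(A,B,\eta)$ agrees with $y$ outside $A\cup B$. The empty set always belongs to the list.

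LEMMA 7. $\int_X\operatorname{card}(\mathbf A(f,y))\,d\mu(y)\le M$.

*Proof.* All functions occurring in the definition of $U(A,B,t)$ are 4-Lipschitz. Hence

$$U(A,B,t)^\delta\subseteq U(A,B,t-4\delta). \tag{6}$$

Let $\sigma_{a,b}(t)$ be the sum of $\mu(U(A,B,t))$ over all disjoint sets $A$ and $B$ with $a$ and $b$ elements, respectively. Suppose $t\ge\delta$. Apply Lemma 6 to $g=f$ and $U=U(A,\varnothing,t)$, and then to $g=f_A$ and $U=U(A,B,t)$. By (6) we get

$$\sigma_{a+1,0}(t)\le\frac3\delta\,\sigma_{a,0}(t-4\delta),\qquad \sigma_{a,b+1}(t)\le\frac3\delta\,\sigma_{a,b}(t-4\delta).$$

Since $\sigma_{0,0}=1$, induction gives

$$\sigma_{a,b}(t)\le(3/\delta)^{a+b}\qquad\text{if }t\ge4(a+b)\delta. \tag{7}$$

Let $Y(A,B)$ be the set of points $y$ which agree outside $A\cup B$ with some point of $U(A,B,\eta)$. Fix the coordinates of such a $y$ outside $A\cup B$. The corresponding section of $U(A,B,\eta)^\delta$ has measure at least $\delta^{a+b}$. By Fubini's theorem and (6),

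$$\mu(Y(A,B))\le\delta^{-(a+b)}\mu(U(A,B,4k\delta)).$$

Sum this over all $A,B$ with $a+b\le k$ and use (7). The result is at most $\sum_{a+b\le k}(3/\delta^2)^{a+b}\le M$. Q.E.D.

LEMMA 8. *Let $f,g\in\mathbf F_p$ and $y\in X$. There are sets $A\in\mathbf A(f,y)$ and $A'\in\mathbf A(g,y)$ with $\operatorname{card}(A\cup A')\le k$, and a point $x$ agreeing with $y$ outside $A\cup A'$, such that*

$$|f(x)-g(x)|\ge\|f-g\|-\epsilon/2 .$$

*Proof.* Apply Lemma 1 to $h=f-g$ and a point $z$ at which $|h|$ is greatest. We get a point $x$ which differs from $y$ in at most $k$ coordinates and satisfies $|h(x)|\ge\|h\|-\epsilon/4$.

Put $\tau=(k+1)\eta$. As long as there is an $i$ with $x_i\ne y_i$, $D_if(x)<\tau$ and $D_ig(x)<\tau$, replace $x_i$ by $y_i$. Altogether this changes $h(x)$ by at most $2k\tau=\epsilon/4$. So the final point $x$ satisfies the required inequality. Put

$$A=\{i:x_i\ne y_i,\ D_if(x)\ge\tau\},\qquad A'=\{i:x_i\ne y_i,\ D_ig(x)\ge\tau\}.$$

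Then $A\cup A'$ is exactly the set of coordinates in which $x$ differs from $y$.

By symmetry it remains to show that $A\in\mathbf A(f,y)$, and we may assume $A\neq\varnothing$. Start with $x'=x$, so that $f_A(x')\ge\tau$. As long as there is a $j\notin A$ with $x'_j\ne y_j$ and $D_jf_A(x')<\eta$, replace $x'_j$ by $y_j$. At the end we have $f_A(x')\ge\tau-k\eta=\eta$. Let $B$ be the set of those $j\notin A$ for which still $x'_j\ne y_j$. Then $\operatorname{card}(A\cup B)\le k$, the point $x'$ agrees with $y$ outside $A\cup B$, and $x'\in U(A,B,\eta)$. Q.E.D.

*Proof of Theorem 5.* It is enough to consider finite $\mathbf G$. By Lemma 7 there is a point $y$ such that the lists $\mathbf A(f,y)$, for $f\in\mathbf G$, have at most $M$ members on average. So at least half of the functions in $\mathbf G$ have lists with at most $2M$ members. There are at most $(m+1)^{2kM}$ such lists.

Fix one such list $\mathbf A$, and let $q=\lceil8/\epsilon\rceil$. For each pair $A,A'\in\mathbf A$ with $\operatorname{card}(A\cup A')\le k$, take the points which agree with $y$ outside $A\cup A'$ and whose other coordinates are among $1/(2q),3/(2q),\dots,(2q-1)/(2q)$. Let $T$ be the set of all points so obtained. Then $\operatorname{card}(T)\le4M^2q^k$.

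Divide $[-1,1]$ into $q$ intervals of length at most $\epsilon/4$. Suppose that $f,g\in\mathbf G$ both have the list $\mathbf A$, and that at each point of $T$ their values lie in the same interval. The point $x$ of Lemma 8 is within $\epsilon/16$ of $T$, and $f-g$ is 2-Lipschitz. Hence

$$\|f-g\|\le\epsilon/2+\epsilon/8+\epsilon/4<\epsilon,$$

and so $f=g$. Therefore

$$\log\operatorname{card}(\mathbf G)\le\log2+2kM\log(m+1)+4M^2q^k\log q.$$

Since $k\le C\epsilon^{-\alpha}$, both $M$ and $q^k$ are at most $\exp(C\epsilon^{-\alpha}\log(1/\epsilon))$. Q.E.D.

*Proof of Theorem 4.* Let $\mathbf G$ be a maximal subset of $\mathbf F_p$ whose members are at mutual distances greater than $\epsilon/5$. By Corollary 3, for any $f',g'\in\mathbf G$ the set

$$\{x:|f'(x)-g'(x)|\ge\|f'-g'\|-\epsilon/5\}$$

has measure at least $\beta(\epsilon/5)$. The probability that $N$ misses one of these sets is at most

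$$\operatorname{card}(\mathbf G)^2\exp(-n\beta(\epsilon/5))$$

(cf. [5, Lemma 4]). By Theorem 5 this is at most $\rho$ if the constant in Theorem 4 is large enough.

Suppose that $N$ meets all these sets. Given $f,g\in\mathbf F_p$, choose $f',g'\in\mathbf G$ within $\epsilon/5$ of them. Then

$$\|f-g\|\le\|f'-g'\|+\tfrac25\epsilon\le\max_N|f'-g'|+\tfrac35\epsilon\le\max_N|f-g|+\epsilon .$$

Q.E.D.

We turn to lower bounds. Part (ii) of the next proposition will be used in Section 4.

PROPOSITION 9. *Let $0<p\le1$, let $2\le k\le m$, and let $\epsilon<k^{1-1/p}/6$.*

(i) *If $\operatorname{card}(N)<2^{k-2}\log_2(m-k+2)$, then some $f\in\mathbf F_p$ vanishes on $N$ and has $\|f\|>\epsilon$.*

(ii) *If $m\ge k-1+2^{k-1}$, then some $f\in\mathbf F_p$ has $2^{k-1}$ variables each of which, changed alone at a suitable point, changes $f$ by more than $\epsilon$.*

*Proof.* Convolve the function $\max(0,\frac15-|u|)$ on $\mathbb R^k$ with a smooth probability density supported in $|u|\le\frac1{40}$, and multiply the result by $k^{1-1/p}$. We get a smooth function $b$, supported in $|u|\le\frac9{40}$, with $0\le b\le1$ and $b(0)>\epsilon$. Since $\sum_i|\partial_ib|\le k^{1-1/p}$, Hölder's inequality gives $\sum_i|\partial_ib|^p\le1$.

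(i) We use the standard argument for independent families of sets (see [12]). The conditions $x_i<\frac12$ or $x_i>\frac12$, for $i\le k-2$, define $2^{k-2}$ disjoint cells. One of them contains fewer than $\log_2(m-k+2)$ points of $N$. By the pigeonhole principle there are distinct $i,j>k-2$ such that, at these points, $x_i<\frac12$ if and only if $x_j<\frac12$. So the part of the cell where $x_i<\frac12<x_j$ misses $N$. A translate of $b(x_1,\dots,x_{k-2},x_i,x_j)$ centered in this part is the required function.

(ii) Assign distinct indices $i(v)\ge k$ to the points $v\in\{\frac14,\frac34\}^{k-1}$, and put

$$f(x)=\sum_v b\bigl(x_1-v_1,\dots,x_{k-1}-v_{k-1},\,x_{i(v)}-\tfrac12\bigr).$$

The terms have disjoint supports, so $f\in\mathbf F_p$. If $(x_1,\dots,x_{k-1})=v$, then moving $x_{i(v)}$ from $0$ to $\frac12$ changes $f$ by $b(0)$. Q.E.D.

Let $n_p(\epsilon,m)$ be the least cardinality of a set $N$ for which the error of the algorithm never exceeds $\epsilon$.

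COROLLARY 10. *If $p<1$, $\epsilon$ is small enough in terms of $p$, and $m\ge2\epsilon^{-\alpha}$, then*

$$\exp(c\,\epsilon^{-\alpha})\log m\le n_p(\epsilon,m)\le\exp\bigl(C\epsilon^{-\alpha}\log(1/\epsilon)\bigr)\log m.$$

*On the other hand, $n_1(\epsilon,m)\ge2^{m-2}$ for all $\epsilon<1/6$.*

*Proof.* The upper bound follows from Theorem 4. For the lower bounds use Proposition 9(i), with $k=\lceil(6\epsilon)^{-\alpha}\rceil-1$ if $p<1$ and with $k=m$ if $p=1$. Q.E.D.

These lower bounds hold for every deterministic method, even one which chooses its points adaptively. Let $N$ be the set which the method examines when all answers are zero. Then it cannot distinguish $f$ from $-f$, where $f$ is the function of Proposition 9(i).

*Problem.* Can the factor $\log(1/\epsilon)$ be removed from Theorems 4 and 5?

*Remark 3.* Bounding each partial derivative of every order by 1 does not remove the exponential dependence on $m$ [15]. The earlier positive results for the uniform norm which we know assume some global structure. Examples are dependence, exact or approximate, on one fixed small set of variables [4], dependence on a few fixed linear forms [7, 14], and weights attached to the variables in advance. (See [13] for a survey.) Condition (1) concerns each point separately. For the functions in Proposition 9(ii), even $\sum_i\|\partial_if\|$ is unbounded as $k$ grows. Pointwise compressibility of the gradient has been used in optimization without derivatives [3], where it serves to estimate the gradient at a given point.

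## 4. THE NUMBER OF VARIABLES

We shall say that a set $J$ of coordinates *determines $f$ within $\epsilon$* if $|f(y)-f(z)|\le\epsilon$ whenever $y$ and $z$ agree on $J$. Let $\varphi_p(\epsilon)$ be the least number such that, for every $m$, every $f\in\mathbf F_p$ is determined within $\epsilon$ by at most $\varphi_p(\epsilon)$ coordinates.

THEOREM 11. *If $p<1$ and $0<\epsilon\le1$, then*

$$\varphi_p(\epsilon)\le\exp(C\epsilon^{-\alpha}).$$

*For all sufficiently small $\epsilon$ we also have $\varphi_p(\epsilon)\ge\exp(c\,\epsilon^{-\alpha})$. If $\epsilon<1/6$, then $\varphi_1(\epsilon)=\infty$.*

*Proof.* The last two assertions follow from Proposition 9(ii). To prove the first, let $f\in\mathbf F_p$ and put

$$k=k(\epsilon),\qquad \theta=\frac{\epsilon\,\beta(\epsilon/4)}{2k},\qquad I_i=\int_X|\partial_if|\,d\mu,\qquad J=\{i:I_i\ge\theta\}.$$

Since $\sum_iI_i\le1$, we have $\operatorname{card}(J)\le1/\theta\le\exp(C\epsilon^{-\alpha})$.

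Suppose that $y$ and $z$ agree on $J$ and that $|f(y)-f(z)|>\epsilon$. Apply Lemma 1 to $f$. Let $x$ be the resulting point, and let $K=\{i:x_i\ne y_i\}$. Then $|f(x)-f(y)|>3\epsilon/4$ and $1\le\operatorname{card}(K)\le k$. Since $x_i$ lies between $z_i$ and $y_i$, the set $K$ is disjoint from $J$.

For $u\in X$ and $v\in[0,1]^K$, let $u^v$ be obtained from $u$ by replacing its coordinates in $K$ by $v$. Put

$$h(u,v)=f(u)-f(u^v).$$

This function satisfies (2) over the cube $X\times[0,1]^K$, and at some point $|h|>3\epsilon/4$. By Corollary 3, $|h|\ge\epsilon/2$ on a set of measure at least $\beta(\epsilon/4)$. Hence

$$\int|h|\ge\tfrac12\epsilon\,\beta(\epsilon/4)=k\theta. \tag{8}$$

Now let $u$ and $v$ be random, and pass from $u$ to $u^v$ one coordinate at a time. Every intermediate point is uniformly distributed over $X$. The change of coordinate $i$ alters $f$ by at most the integral of $|\partial_if|$ over the corresponding segment, and the expected value of this integral is $I_i$. Therefore

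$$\int|h|\le\sum_{i\in K}I_i<k\theta,$$

which contradicts (8). Q.E.D.

*Remark 4.* The closest earlier result is due to Austin [1], who built on Friedgut's theorem [8]. It implies that the functions in the larger class $\mathbf F_1$ are close *in measure* to functions of boundedly many variables. Theorem 11 shows that such approximation is possible in the uniform norm exactly when $p<1$. There is also a qualitative relative in infinite dimensions. Hájek [11] proved that a function on $c_0$ with locally uniformly continuous derivative has locally compact derivative. That theorem gives no bound on the number of variables.

*Remark 5.* Theorem 11 shows that the original algorithm of [5] also works for $\mathbf F_p$. Partition $[0,1]$ into $\lceil1/\epsilon\rceil$ equal intervals. Let $\mathbf C$ consist of the sets obtained by confining at most $\varphi_p(\epsilon)$ coordinates to one interval each. Every $x$ lies in a set $E_x\in\mathbf C$ with $\operatorname{diam}f(E_x)\le2\epsilon$. With high probability, a random set $N$ of $O_{p,\epsilon}(\log m)$ points meets every nonempty intersection of two members of $\mathbf C$.

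Given $x$, choose a set $E\in\mathbf C$ containing $x$ for which $\operatorname{diam}f(E\cap N)$ is least. This diameter is at most $2\epsilon$, and $E\cap N$ meets $E_x$. So the midpoint between the extreme values of $f$ on $E\cap N$ is within $3\epsilon$ of $f(x)$. The number of points obtained in this way is doubly exponential in $\epsilon^{-\alpha}$, and hence much larger than in Theorem 4.

*Problem.* Suppose that the confined coordinates may depend on $x$, as they may in the definition of $k$-continuity. Can $E_x$ then be defined by a number of coordinates polynomial in $1/\epsilon$?

## 5. $k$-SPARSE FUNCTIONS

A continuously differentiable function over $X$ will be called *$k$-sparse* if at every point at most $k$ of its partial derivatives are nonzero.

EXAMPLE. Let $\phi_2,\dots,\phi_m$ be nonzero smooth functions over $[0,1]$ with disjoint supports, and let $m\ge3$. Then $\sum_{j\ge2}\phi_j(x_1)x_j$ is 2-sparse and depends on all $m$ variables.

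Sparsity is an infinitesimal condition, but it implies the global condition of [5].

PROPOSITION 12. *If $h$ is $l$-sparse and $z\in X$, then there is a set $S$ of at most $l(l+1)/2$ coordinates such that $h(x)=h(z)$ whenever $x$ agrees with $z$ on $S$.*

*Proof.* We use induction on $l$, following the familiar construction of decision trees from certificates (see [2]). The case $l=0$ is clear. So let $l\ge1$. We may assume that at some point $w$ exactly $l$ partial derivatives are nonzero. Let $W$ be the set of their indices, and let $Z$ be the set of points which agree with $w$ on $W$.

We claim that $\nabla h$ is constant on $Z$. Suppose that $x\in Z$ and $\nabla h(x)=\nabla h(w)$. On a small box around $x$ the partial derivatives with indices in $W$ are nonzero, so all the others vanish. On that box $h$, and therefore $\nabla h$, depends only on the coordinates in $W$. Thus the closed set $\{x\in Z:\nabla h(x)=\nabla h(w)\}$ is open in $Z$, and the claim follows.

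Suppose that at some point $w'$ there were $l$ nonzero partial derivatives with indices outside $W$. The corresponding set $Z'$ would meet $Z$. By the claim we would have $\nabla h(w')=\nabla h(w)$, which is absurd. Hence the function obtained from $h$ by fixing $x_i=z_i$ for $i\in W$ is $(l-1)$-sparse. Apply the inductive assumption to it, and add $W$ to the resulting set. Q.E.D.

LEMMA 13. *Let $f$ be smooth and $k$-sparse. Then every mixed partial derivative of $f$ involving more than $k$ distinct variables vanishes. If all partial derivatives of order $s\ge1$ are bounded by 1, then*

$$\sum_{i_1,\dots,i_s}|\partial_{i_1}\cdots\partial_{i_s}f(x)|\le k^s\qquad\text{for all }x\in X.$$

*Proof.* In any nonempty open set choose a point with the greatest number of nonzero first derivatives. Near this point $f$ is a function of at most $k$ variables, so both assertions hold there. Thus they hold on a dense set, and by continuity everywhere. Q.E.D.

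THEOREM 14. *Let $k,s,q$ be positive integers with $q\ge s$. There is a set $N\subseteq X$ of at most $C_1q^k\log m$ points with the following property. If $f$ and $g$ are smooth and $k$-sparse, and their partial derivatives of order $s$ are bounded by 1, then*

$$\|f-g\|\le C_2\Bigl(\max_N|f-g|+q^{-s}\Bigr).$$

*Here $C_1$ and $C_2$ depend only on $k$ and $s$.*

*Proof.* Put $d=k(2k+1)$. There is a family of $O_k(\log m)$ maps $\pi:\{1,\dots,m\}\to\{1,\dots,d\}$ such that on every set of at most $d$ coordinates one of the maps is one-to-one. For $m\le d$ a single map suffices. For $m>d$, by [5, Proposition 12], $n$ maps suffice as soon as $\binom md(1-d!/d^d)^n<1$.

Let $N$ consist of the points $(t_{\pi(1)},\dots,t_{\pi(m)})$, where $\pi$ belongs to this family and $t\in\{0,1/q,\dots,1\}^d$ has at most $k$ nonzero coordinates. Then $\operatorname{card}(N)\le C_1q^k\log m$.

The function $h=f-g$ is $2k$-sparse. Given $z\in X$, Proposition 12 provides a set $S$ of at most $d$ coordinates. Choose $\pi$ one-to-one on $S$, and put

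$$H(t)=h(t_{\pi(1)},\dots,t_{\pi(m)}),\qquad t\in[0,1]^d.$$

If $t_{\pi(i)}=z_i$ for all $i\in S$, then $H(t)=h(z)$. So it suffices to bound $\|H\|$.

By Lemma 13, the derivatives of $H$ of order $s$ are bounded by $2k^s$, and its mixed derivatives in more than $k$ distinct variables vanish. Let $t_R$ be obtained from $t$ by setting the coordinates outside $R$ equal to zero. By inclusion and exclusion,

$$H(t)=\sum_{T\subseteq\{1,\dots,d\}}\ \sum_{R\subseteq T}(-1)^{\operatorname{card}(T-R)}H(t_R).$$

The inner sum is an integral of the mixed derivative of $H$ in the variables of $T$, so it vanishes if $\operatorname{card}(T)>k$. Hence $\|H\|$ is at most $2^k(d+1)^k$ times the maximum of $|H|$ over the $k$-dimensional faces of $[0,1]^d$ which contain $0$.

Every point of such a face lies in a $k$-dimensional cube of side $s/q$ whose vertices belong to the grid of mesh $1/q$. On this cube $H$ differs by $O_{k,s}(q^{-s})$ from its Taylor polynomial of degree $s-1$. That polynomial is bounded on the cube by a constant, depending on $k$ and $s$, times its maximum absolute value at the $(s+1)^k$ grid points of the cube. Finally, the values of $H$ at these grid points are values of $h$ on $N$. Q.E.D.

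*Remark 6.* Thus $O_{k,s}(\epsilon^{-k/s}\log m)$ values determine such a function within $\epsilon$. The exponent $k/s$ is the classical optimal one for functions of $k$ known variables. DeVore, Petrova and Wojtaszczyk [4] obtained bounds of this kind for functions of $k$ fixed but unknown variables, and the use of the maps $\pi$ to place the sample points is theirs. Theorem 14 shows that the exponent stays the same when the $k$ variables change from point to point.
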